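# The Price of Noise in Correlated Bandits with a Latent Random Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Joshi and Yağan showed that regret is bounded when the rewards are known invertible functions of a common latent variable, and proposed random rewards as future work. We determine how far their result extends under Gaussian noise of variance $\sigma^2$. Regret stays bounded, but the best possible bound has a phase transition at the gap $\delta_\sigma=\sigma/\sqrt{\log(e/\sigma)}$. For $K$ bi-Lipschitz reward functions and minimum gap $\Delta\gtrsim\delta_\sigma$, the optimal total regret is $\Theta(1/\Delta)$, whatever $K$ is. For $K\Delta\lesssim\delta_\sigma$ and $T\ge\Delta^{-4}$, the optimal regret is

$$\Theta\left(\frac K\Delta\min\left\{\log T,\ \frac1\Delta\log\Big(1+\frac{\sigma^2}{\Delta}\Big)\right\}\right).$$

Thus, at a fixed noise level, no algorithm improves on the order of classic UCB until the horizon is exponential in $1/\Delta$, although every single arm identifies the source. For two fixed arms, we express the exponent of the optimal bounded regret through polynomial approximation.

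## 1 Introduction

**Correlated Multi-armed Bandits.** With $K$ unrelated arms and gap $\Delta$, the optimal regret grows like $K\log(T)/\Delta$ [3, 4]. Gupta, Joshi and Yağan [1] let arm $k$ pay $g_k(X)$, where $g_k$ is known and the law of $X$ is not. Their C-UCB algorithm converts the rewards of one arm into *pseudo-rewards* of the others, and pulls *non-competitive* arms $O(1)$ times. In particular, invertible reward functions give $O(1)$ regret. Their concluding section raises the scaling with $K$ and the extension to random rewards with a known conditional law. We study both questions for additive Gaussian noise, and ask how small the $O(1)$ can be made.

**Related Work.** The sequel [2] handles random rewards through upper bounds on conditional means. Under Gaussian noise every latent value is compatible with every observation, so the best such bound that is valid for all sources is the trivial one. The asymptotic theory of structured bandits and partial monitoring [5, 6] gives the coefficient of $\log T$, which is zero when every arm identifies the source.

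Bounded regret is studied in [7, 8, 9], and recently in [10] for finitely many outcomes. The closest result is that of Lattimore and Munos [8]. They bound the regret by the UCB regret at the time when the best arm certifies itself, and prove lower bounds of order $1/\Delta$ in examples. Our UCB analysis follows that argument and the one in [1].

The statistical tools come from deconvolution [11]. Polynomial approximation, Hermite estimators and moment matching were developed in [12, 13]. They give the rate $\log\log n/\log n$ for estimating a compactly supported mixing law [14, 15]. Vanishing noise is considered in [16]. These works concern a single stream of observations. A bandit lower bound must also control what every other arm reveals, and this is the purpose of our main construction.

**Main Contributions.** Section 3 introduces polynomial pseudo-rewards, under which every non-competitive arm is still pulled $O(1)$ times. Section 4 proves lower bounds for all algorithms. Together they give the following orders for bi-Lipschitz reward functions and an infinite horizon.

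| Gap | Optimal total regret |
|---|---|
| $C\delta_\sigma\le\Delta\le1/8$, any $K$ | $1/\Delta$ |
| $\sigma^2\le\Delta\le c\delta_\sigma/K$ | $K\sigma^2/\Delta^3$ |
| $\Delta\le\min\{\sigma^2,\ c\delta_\sigma/K\}$ | $K\Delta^{-2}\log(1+\sigma^2/\Delta)$ |

We also find the exponent of $1/\Delta$ for every fixed pair of crossing bi-Lipschitz arms. A single kink in one reward function already forces regret of order $\Delta^{-2}\log(1/\Delta)$.

**Applications.** One application in [1] is the choice of a transmission strategy whose performance depends on a hidden channel state. Such performance is usually measured with error. Our results identify the noise level up to which a greedy rule retains its noiseless guarantee.

## 2 Problem Formulation

### 2.1 System Model and Regret Definition

The latent variable $X$ has an unknown law $P$ on $[-1,1]$, called the source. There are $K\ge2$ known continuous functions $g_k:[-1,1]\to[-2,2]$. Pulling arm $k$ in round $t$ yields

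$$Y_t=g_k(X_t)+\sigma Z_t,$$

where the $X_t\sim P$ and $Z_t\sim N(0,1)$ are independent and unobserved. The noise level $\sigma\in[0,1]$ is known. The case $\sigma=0$ is the model of [1].

Let $\mu_k=\mathbb E g_k(X)$, and let $k^*$ be the unique best arm. Write $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. If $n_k(T)$ counts the pulls of arm $k$, the expected regret is $\mathrm{Reg}(T)=\sum_k\Delta_k\mathbb E n_k(T)$. It is nondecreasing in $T$, and we allow $T=\infty$.

**Definition 1 (Regular Family).** The family $g=(g_1,\dots,g_K)$ is *regular* if, for all $k,x,x'$,
$$\tfrac12|x-x'|\le|g_k(x)-g_k(x')|\le2|x-x'|.$$

**Definition 2 (Optimal Regret).** We set
$$\mathcal R_g(\Delta,T)=\inf_{\text{algorithms}}\ \sup_{P:\ \Delta_{\min}\ge\Delta}\mathrm{Reg}(T),\qquad \mathcal R_K(\Delta,T)=\sup_{g\text{ regular}}\mathcal R_g(\Delta,T).$$

Algorithms in the infimum may know $\Delta$ and $T$. Ours know neither. The results are stated in terms of

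$$\delta_\sigma=\frac{\sigma}{\sqrt{\log(e/\sigma)}}\quad(\delta_0=0),\qquad \Lambda(\Delta)=\frac1\Delta\log\Big(1+\frac{\sigma^2}\Delta\Big).$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 2.2 What Noise Hides: Intuition and Examples

In a regular family, the reward law of any one arm determines $P$, because $g_k$ is invertible and the Gaussian characteristic function has no zeros. Extracting this information can take very long.

**Example 1 (A Single Kink).** Let $g_1(x)=x$ and $g_2(x)=x+|x|/2-1/4$. Arm 2 is better exactly when $\mathbb E|X|>1/2$. Without noise, arm 1 estimates $\mathbb E|X|$ to accuracy $\Delta$ in about $\Delta^{-2}$ pulls. However, two sources can share about $1/\Delta$ moments while their values of $\mathbb E|X|$ differ by $\Delta$. With noise, arm 1 needs exponentially many pulls to separate them. Until then, arm 2 has to be explored.

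**Example 2 (One Frequency per Arm).** Add to the identity a small oscillation $\epsilon\cos(\omega_kx)$, with a different frequency for each arm. A ripple of frequency $\omega_k$ in the density of $X$ raises the mean of arm $k$. For the other arms it produces only rapid oscillations, which the noise smooths out. The arms then behave as if they were unrelated.

## 3 P-UCB: Correlated UCB with Polynomial Pseudo-Rewards

### 3.1 Polynomial Pseudo-Reward of Arm $\ell$ with respect to Arm $k$

In [1], the pseudo-reward is $s_{\ell,k}(z)=\max\{g_\ell(x):g_k(x)=z\}$, and arm $\ell$ is non-competitive if $\mathbb E s_{\ell,k^*}(g_{k^*}(X))<\mu_{k^*}$. We cannot evaluate $s_{\ell,k}$ at the unobserved value $g_k(X)$, so we replace it by polynomials.

**Definition 3 (Polynomial Pseudo-Reward).** A pseudo-reward of degree $L$ is a polynomial $q=q^L_{\ell,k}$ of degree at most $L$ such that $q(g_k(x))\ge g_\ell(x)$ for all $x$. Its pseudo-gap and variance bound are
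$$\gamma^L_{\ell,k}=\mu_k-\mathbb E q(g_k(X)),\qquad V^L_{\ell,k}=\Big(4+\max_{[-4,4]}|q|\Big)^2(1+11\sigma^2L)^L.$$

Note that $\gamma^L_{\ell,k}\le\mu_k-\mu_\ell$. Define the real polynomial $\tilde q(y)=\mathbb E q(y+i\sigma Z)$. By Lemma 1 in Appendix B, applied to $z-q(z)$, a reward $Y$ of arm $k$ gives a sample $Y-\tilde q(Y)$ with mean $\gamma^L_{\ell,k}$ and variance at most $V^L_{\ell,k}$.

### 3.2 Modified UCB Algorithm to Remove Non-Competitive Arms

P-UCB takes as input one polynomial $q^L_{\ell,k}$ for each ordered pair of arms and each $L\ge1$. Let $b_t=\lceil64\log(Kt)\rceil$. Round $t$ has three steps.

1. Find a most-pulled arm $k$, and let $n=n_k(t-1)$.
2. If $n\ge b_t$, estimate $\gamma^L_{\ell,k}$ for every $\ell\ne k$ and $L\le t$ by the median of means with $b_t$ blocks (Fact 1). Remove arm $\ell$ for this round if, for some $L$, the estimate exceeds $\sqrt{8V^L_{\ell,k}b_t/n}$.
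3. Pull the remaining arm with the largest index $\hat\mu_\ell+\sqrt{2b_t/n_\ell(t-1)}$. Here $\hat\mu_\ell$ is the empirical mean, and an unpulled arm has index $\infty$.

## 4 Regret Analysis and Bounds

All proofs are in the appendices.

### 4.1 Instance-Dependent Bounds

**Theorem 1 (Expected Pulls of a Sub-optimal Arm).** *Under P-UCB, every sub-optimal arm $\ell$ satisfies $\mathbb E n_\ell(T)\le C\Delta_\ell^{-2}\log(KT)$. If $\gamma^L_{\ell,k^*}>0$ for some $L$, then also*
$$\mathbb E n_\ell(\infty)\le\frac{C\log(KB)}{\Delta_\ell^2},\qquad B=L+\frac{V^L_{\ell,k^*}}{(\gamma^L_{\ell,k^*})^2}+\frac1{\Delta_{\min}^2}.$$

**Theorem 2 (Upper Bound on Expected Regret).** *The polynomials can be chosen, depending only on $g$, so that the following hold for every source.*

*(a) Every non-competitive arm has $\mathbb E n_\ell(\infty)<\infty$.*

*(b) If $g$ is regular, then*
$$\mathrm{Reg}(T)\le C\sum_{\ell\ne k^*}\frac1{\Delta_\ell}\min\Big\{\log(KT),\ \Lambda(\Delta_\ell)+\log\frac{8K}{\Delta_{\min}}\Big\}.$$

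When the noise is small, exploration is unnecessary and the dependence on $K$ disappears.

**Theorem 3 (Small Noise).** *There is an absolute constant $C_1$ such that, for every regular family, a greedy algorithm has $\mathrm{Reg}(\infty)\le C/\Delta_{\min}$ whenever $\Delta_{\min}\ge C_1\delta_\sigma$.*

### 4.2 Worst Case Bounds on Expected Regret

Our main result shows that both the factor $\Lambda$ and the sum over arms in Theorem 2 are necessary.

**Theorem 4 (Lower Bound on Expected Regret).** *There is an absolute constant $c_0>0$ with the following property. If $K\ge2$ and $0<K\Delta\le c_0\delta_\sigma$, then some regular family $g$ satisfies, for all $1\le T\le\infty$,*
$$\mathcal R_g(\Delta,T)\ge\frac{cK}\Delta\min\Big\{\log\Big(1+\frac{T\Delta^2}K\Big),\ \Lambda(\Delta)\Big\}.$$

**Theorem 5 (Optimal Regret).** *Let $K\ge2$ and $\Delta>0$.*

*(a) If $C_1\delta_\sigma\le\Delta\le1/8$, then $\mathcal R_K(\Delta,\infty)\asymp1/\Delta$.*

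*(b) If $K\Delta\le c_0\delta_\sigma$ and $\Delta^{-4}\le T\le\infty$, then*
$$\mathcal R_K(\Delta,T)\asymp\frac K\Delta\min\{\log T,\ \Lambda(\Delta)\}.$$

**Remark 1.** Classic UCB has regret $O(K\log(T)/\Delta)$. In case (b), it is therefore order-optimal for $\Delta^{-4}\le T\le e^{\Lambda(\Delta)}$ without using the reward functions. For fixed $\sigma>0$, the upper end of this range is $\exp(\Theta(\Delta^{-1}\log\Delta^{-1}))$.

### 4.3 Bounds for a Fixed Pair of Arms

The family in Theorem 4 depends on $\Delta$. We now fix two reward functions and vary only the source. Define

$$E_L^{\ell,k}=\min_{\deg q\le L}\|g_\ell-q\circ g_k\|_\infty,\qquad E_L=\max\{E_L^{2,1},E_L^{1,2}\},\qquad\beta=\liminf_{L\to\infty}\frac{\log(1/E_L)}{\log L}.$$

For a regular pair, Jackson's theorem gives $E_L\le C/L$, so $\beta\in[1,\infty]$.

**Theorem 6 (Regret Exponent of a Pair).** *Fix $\sigma\in(0,1]$ and a regular pair for which $g_2-g_1$ takes both signs. Then*
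$$\limsup_{\Delta\to0}\frac{\log\mathcal R_g(\Delta,\infty)}{\log(1/\Delta)}=1+\frac1\beta.$$
*If moreover $\beta<\infty$ and $E_L\asymp L^{-\beta}$, then for all sufficiently small $\Delta$ and $\Delta^{-4}\le T\le\infty$,*
$$\mathcal R_g(\Delta,T)\asymp\frac1\Delta\min\Big\{\log T,\ \Delta^{-1/\beta}\log\frac1\Delta\Big\}.$$
*The constants here may depend on $g$ and $\sigma$.*

**Remark 2.** Example 1 has $E_L\asymp1/L$ by Fact 2. Its optimal total regret is of order $1/\Delta$ without noise (Theorem 3 and Lemma 3), and of order $\Delta^{-2}\log(1/\Delta)$ for every fixed $\sigma>0$.

## 5 Concluding Remarks

The bounded-regret guarantee of [1] survives Gaussian noise. However, the optimal bound can grow from $1/\Delta$ to $K\Delta^{-2}\log(1/\Delta)$, and regret can keep growing for exponentially many rounds. Theorem 5 does not determine the order for $c_0\delta_\sigma/K<\Delta<C_1\delta_\sigma$. For fixed $K$ this is a constant-factor window around the transition, while for large $K$ it contains the question of when the linear growth in $K$ stops. Other noise laws also remain open.

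## Appendix A. Standard Results from Previous Works

**Fact 1 (Median of Means [18]).** From $n\ge b$ i.i.d. samples with variance at most $V$, form $b$ blocks of size $\lfloor n/b\rfloor$. With probability at least $1-e^{-b/8}$, the median of the block means is within $\sqrt{8Vb/n}$ of the true mean.

**Fact 2 (Polynomial Approximation [19, 20]).** Let $L\ge1$.

- (Jackson) An $m$-Lipschitz function on $[-4,4]$ is uniformly within $Cm/L$ of a polynomial of degree at most $L$.
- (Bernstein) The best such error for $|x|$ on $[-1,1]$ is at least $c/L$.
- (Chebyshev) If $\deg q\le L$ and $|q|\le1$ on $[-1,1]$, then $|q(y)|\le(2|y|)^L$ for real $|y|\ge1$.

**Fact 3 (Change of Measure [21, Chapters 14 and 15]).** Let $\mathbb P,\mathbb Q$ be the laws of $t$ rounds of an algorithm on two instances. Let $D_\ell$ be the KL divergence from the first reward law of arm $\ell$ to the second. For every event $\mathcal E$,
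$$\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\tfrac12\exp\Big(-\sum_\ell\mathbb E_{\mathbb P}[n_\ell(t)]D_\ell\Big).$$
Also, $\mathrm{KL}(p\|p')\le\int(p-p')^2/p'$ for densities $p,p'$.

Below, $\varphi_\sigma$ is the $N(0,\sigma^2)$ density and $\hat f(\xi)=\int f(x)e^{i\xi x}dx$.

## Appendix B. Lemmas Required to Prove the Theorems

**Lemma 1.** *Let $\deg q\le L$ and $|q|\le M$ on $[-4,4]$. For $|z|\le2$,*
$$\mathbb E\tilde q(z+\sigma Z)=q(z),\qquad\mathbb E\tilde q(z+\sigma Z)^2\le M^2(1+11\sigma^2L)^L.$$

*Proof.* The Hermite polynomials $\mathrm{He}_j(y)=\mathbb E(y+iZ)^j$ are orthogonal under $N(0,1)$, with squared norms $j!$. Taylor's formula gives
$$\tilde q(z+\sigma Z)=\sum_{j=0}^L q^{(j)}(z)\,\sigma^j\,\mathrm{He}_j(Z)/j!.$$
Hence the mean is $q(z)$ and the second moment is $\sum_j\sigma^{2j}q^{(j)}(z)^2/j!$.

The trigonometric polynomial $q(4\sin\theta)$ has degree at most $L$, so the maximum principle bounds it by $Me^{L|\operatorname{Im}\theta|}$. On the disc $|\zeta|\le3$, the function $\arcsin(\zeta/4)$ has derivative of modulus less than $1/2$, and it is real on the real axis. Thus $|q(\zeta)|\le Me^{L|\operatorname{Im}\zeta|/2}$ on this disc.

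For $1\le j\le L$, Cauchy's estimate with radius $j/L$ gives
$$|q^{(j)}(z)|\le j!\,(L/j)^jMe^{j/2}\le M(2L)^j.$$
Since $L^j/j!\le e^j\binom Lj$, the second moment is at most $M^2(1+4e\sigma^2L)^L$. ∎

**Lemma 2.** *Suppose that, for each $k$, arm $k$ is best by at least $\Delta$ under a source $P_k$. Let $D_{\ell k}$ be the KL divergence from the reward law of arm $\ell$ under $P_1$ to its law under $P_k$. Assume that, for some $A,T_0\ge1$,*
$$D_{1k}\le A/T_0\quad(k\ge2),\qquad\sum_{k\ge2}D_{\ell k}\le A\Delta^2\quad(\ell\ge2).$$
*Then, with $c_A>0$ depending only on $A$,*
$$\mathcal R_g(\Delta,T)\ge\frac{c_AK}{\Delta}\log\Big(1+\frac{\min\{T,T_0\}\Delta^2}K\Big).$$

*Proof.* Let $t=\lfloor\min\{T,T_0\}\rfloor$. Fix an algorithm, let $R$ be its largest regret at time $t$ over these sources, and put $x=R\Delta/K$.

Under $P_1$ we have $\sum_{\ell\ge2}\mathbb E_1n_\ell(t)\le R/\Delta$. Averaging over $k\ge2$, we find a $k$ with
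$$\sum_\ell\mathbb E_1[n_\ell(t)]D_{\ell k}\le A+\frac{AR\Delta}{K-1}\le A+2Ax.$$
The event $\{n_1(t)\le t/2\}$ costs at least $t\Delta/2$ under $P_1$, and its complement costs at least $t\Delta/2$ under $P_k$. Fact 3 gives $2R\ge\frac14t\Delta e^{-A-2Ax}$. Therefore
$$1+t\Delta^2/K\le1+8e^Axe^{2Ax}\le e^{(8e^A+2A)x}.$$
Take logarithms and use $t\ge\min\{T,T_0\}/2$. ∎

**Lemma 3.** *Let $K=2$, and suppose $g_2-g_1$ takes the values $\pm\eta$, where $0<\eta\le1$. Then $\mathcal R_g(\Delta,\infty)\ge c_\eta/\Delta$ for $\Delta\le\eta/2$ and every $\sigma$.*

*Proof.* Put masses $\frac12\pm\frac\Delta{2\eta}$ on two such points, in the two possible orders. These sources have opposite best arms and gap $\Delta$. Their divergence is at most $6\Delta^2/\eta^2$, and by data processing the same holds for each arm's rewards. Apply Lemma 2 with $T_0=\Delta^{-2}$. ∎

## Appendix C. Proofs of Instance-Dependent Bounds (Theorems 1, 2, 3)

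**Proof of Theorem 1.** Draw each arm's reward sequence in advance. Call round $t$ *good* if, for every sample size $n\le t$:

- every empirical mean is within $\sqrt{2b_t/n}$ of its mean;
- if $n\ge b_t$, every pseudo-gap estimate with $L\le t$ is within $\sqrt{8V^L_{\ell,k}b_t/n}$ of $\gamma^L_{\ell,k}$.

Rewards are sub-Gaussian with variance proxy $5$. By this, Fact 1 and a union bound, round $t$ fails to be good with probability at most $2(Kt)^{-6}$. Let $\tau$ be the last round that is not good, or $0$ if there is none. Then $\mathbb E[K\tau]\le\sum_t2(Kt)^{-5}\le1$.

In a good round $k^*$ is not removed, because $\gamma^L_{k^*,k}\le0$. A sub-optimal arm $k$ can then be pulled only if $n_k(t-1)\le8b_t/\Delta_k^2$. Consequently, for every $t$,
$$n_k(t)\le\max\{\tau,\ 8b_t/\Delta_k^2+1\}.\tag{1}$$
This proves the first claim, since $\Delta_k\le4$.

Let $t_0=\lceil(C_0KB)^2\rceil$, with $C_0$ an absolute constant so large that $(t-1)/K>40Bb_t$ for all $t\ge t_0$. Consider a round $t\ge t_0$ with $t-1>K\tau$. It is good, and the most-pulled arm has $n>\max\{\tau,40Bb_t\}$ samples. By (1), this arm is $k^*$.

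Moreover, $L\le t$, $n\ge b_t$, and the threshold in step 2 is below $\gamma^L_{\ell,k^*}/2$. Hence arm $\ell$ is removed. It follows that $n_\ell(\infty)\le n_\ell(t_0)+K\tau+1$, and (1) completes the proof. ∎

**Proof of Theorem 2.** Define
$$s^{(m)}(z)=\max_x\{g_\ell(x)-m|g_k(x)-z|\}.$$
This function is $m$-Lipschitz and satisfies $s^{(m)}(g_k(x))\ge g_\ell(x)$. By Fact 2, there is a pseudo-reward $q$ of degree $L$ with $s^{(m)}\le q\le s^{(m)}+Cm/L$ on $[-4,4]$.

If $g$ is not regular, take $m=\sqrt L$. For $z$ in the range of $g_k$, we have $s_{\ell,k}(z)\le s^{(m)}(z)\le2$, and a maximizer $x_m$ satisfies $|g_k(x_m)-z|\le4/m$. By compactness and continuity, $s^{(m)}(z)\to s_{\ell,k}(z)$. Bounded convergence shows that a non-competitive arm has $\gamma^L_{\ell,k^*}>0$ for large $L$. Theorem 1 gives (a).

If $g$ is regular, take $m=4$. Then $s^{(4)}(g_k(x))=g_\ell(x)$, so $\gamma^L_{\ell,k^*}\ge\Delta_\ell-C/L$. Also $|q|\le C$ on $[-4,4]$. Some $L\le C/\Delta_\ell$ therefore has
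$$\gamma^L_{\ell,k^*}\ge\Delta_\ell/2,\qquad\log V^L_{\ell,k^*}\le C(1+\Lambda(\Delta_\ell)).$$
Theorem 1 gives (b), which implies (a) in this case. ∎

**Proof of Theorem 3.** Extend $g_\ell\circ g_k^{-1}$ to a $4$-Lipschitz function $\psi_{\ell,k}$ supported in $[-3,3]$. Fix a smooth even $\rho:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\rho(0)=1$. Define
$$S_{\ell,k}(y)=\frac1{2\pi}\int\hat\psi_{\ell,k}(\xi)\,\rho(\delta_\sigma\xi)\,e^{\sigma^2\xi^2/2}e^{-i\xi y}\,d\xi.$$

The algorithm uses epochs of lengths $n=1,2,4,\dots$ and pulls a single arm $k$ throughout each, starting with arm 1. Let $\hat\mu_\ell$ be the average of $S_{\ell,k}(Y)$ over the epoch. The next epoch uses an arm that maximizes $\hat\mu_\ell$. We condition on the arm $k$ of the current epoch.

*Bias.* For $\sigma>0$, the function $z\mapsto\mathbb E S_{\ell,k}(z+\sigma Z)$ is the convolution of $\psi_{\ell,k}$ with a fixed Schwartz kernel of integral one, rescaled by $\delta_\sigma$. For $\sigma=0$ it equals $\psi_{\ell,k}$. Hence $|\mathbb E\hat\mu_\ell-\mu_\ell|\le C_2\delta_\sigma$ for an absolute constant $C_2$.

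*Fluctuation.* Put $\Phi_y(\xi)=\rho(\delta_\sigma\xi)e^{\sigma^2\xi^2/2}(e^{-i\xi y}-1)/\xi$. Then
$$S_{\ell,k}(y)-S_{\ell,k}(0)=\frac1{2\pi}\int\xi\hat\psi_{\ell,k}(\xi)\Phi_y(\xi)\,d\xi,$$
and $\|\xi\hat\psi_{\ell,k}\|_2\le C$ by Plancherel's theorem. We have $e^{\sigma^2\xi^2}\le e$ for $|\xi|\le1/\sigma$, and $e^{\sigma^2\xi^2}\le e/\sigma$ on the support of $\Phi_y$. Splitting the integral at $1/\sigma$ gives $\|\Phi_y\|_2^2\le2\pi e|y|+8e$.

Let $U=\|n^{-1}\sum_t\Phi_{Y_t}-\mathbb E\Phi_Y\|_2$. Expanding the fourth power and using independence gives $\mathbb EU^4\le C/n^2$. By Cauchy–Schwarz, $\max_\ell|\hat\mu_\ell-\mu_\ell|\le C_2\delta_\sigma+CU$.

*Regret.* Take $C_1=4C_2$. The gap $\Gamma$ of the next arm is at most $2C_2\delta_\sigma+2CU$. It is either zero or at least $\Delta_{\min}\ge4C_2\delta_\sigma$, so $\Gamma\le4CU$. Thus $\mathbb E\Gamma^4\le C/n^2$, and
$$\mathbb E\Gamma\le C\min\{n^{-1/2},\ n^{-2}\Delta_{\min}^{-3}\}.$$
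Multiplying by $2n$ and summing over the epochs gives $C/\Delta_{\min}$. The first round costs at most $4$. ∎

## Appendix D. Proofs of Worst Case Bounds (Theorems 4, 5)

**Proof of Theorem 4.** Write $\Lambda=\Lambda(\Delta)$. No constant below depends on $c_0$, which we take sufficiently small.

*Step 0: $\Lambda/\log(1/\Delta)$ is as large as we wish.* Write $\Delta=\theta\delta_\sigma$ and $\lambda=\log(e/\sigma)$, so that $\Delta\le\theta\le c_0$. Then $\sigma^2/\Delta^2=\lambda/\theta^2$ and $\log(1/\Delta)\le3\lambda/\theta$. The claim follows from $\Lambda\ge\frac12\min\{\sigma^2/\Delta^2,1/\Delta\}$.

*Step 1: the arms.* Put
$$\epsilon=128\Delta,\qquad\omega=\frac1{6K\epsilon},\qquad\omega_k=(2K+k)\,\omega\in\Big[\frac1{3\epsilon},\frac1{2\epsilon}\Big].$$
For small $c_0$, we have $\epsilon\le1/8$ and $\omega\ge8/\delta_\sigma\ge8/\sigma$. Let $g_1(x)=x$ and $u_1=0$. For $k\ge2$, let
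$$u_k(x)=\epsilon\cos(\omega_kx),\qquad g_k(x)=x+u_k(x)-2\Delta.$$
All slopes lie in $[1/2,3/2]$, so the family is regular.

*Step 2: the sources.* Fix a smooth $W$ supported in $[-1/4,1/4]$, with $0\le W\le1/4$ and $\int W=1/16$. Then $|\hat W(\xi)|\le C(1+|\xi|)^{-9}$. Put $w_k(x)=W(x)\cos(\omega_kx)$.

We remove the low moments of $w_k$ with a maximally flat filter, in the sense of [17]. Let $L=\lfloor1/(16\pi\epsilon)\rfloor$ and
$$F(\xi)=\Pr\big(\mathrm{Bin}(2L,\sin^2(\pi\epsilon\xi))\ge L\big).$$
This is a polynomial of degree at most $2L$ in $\cos(2\pi\epsilon\xi)$. It is therefore the Fourier transform of a real signed measure $\kappa$ supported in $[-1/4,1/4]$. A union bound over sets of $L$ trials gives
$$0\le F(\xi)\le\min\{1,(2\pi\epsilon\xi)^{2L}\}.\tag{2}$$
If $\xi$ is within $1/(30\epsilon)$ of $\pm\omega_k$, then $\sin^2(\pi\epsilon\xi)\ge0.65$. Hoeffding's inequality then gives $1-F(\xi)\le e^{-0.09L}$.

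Let $h_k=\kappa*w_k$ and $r_k=h_k-w_k$, both supported in $[-1/2,1/2]$. Fourier inversion gives
$$\|r_k\|_\infty\le\int(1-F)|\hat w_k|\le C(e^{-0.09L}+\epsilon^8)\le C\Delta^2.\tag{3}$$
Thus $|h_k|\le1/3$. By (2), $\int h_k=\int xh_k=0$.

Let $P_1$ be uniform on $[-1,1]$, and let $P_k$ have density $\frac12+h_k\ge\frac16$ for $k\ge2$. Arm 1 has mean zero under all these sources. Under $P_1$, every other arm has mean $-2\Delta+O(\Delta^2)$. Passing to $P_k$ changes the mean of arm $\ell\ge2$ by
$$\epsilon\int h_k(x)\cos(\omega_\ell x)\,dx=4\Delta\,\mathbf 1_{\{k=\ell\}}+O(\Delta/\omega+\Delta^3).$$
Since $1/\omega\le768c_0$, arm $k$ is best by at least $\Delta$ under $P_k$, for every $k\ge1$.

*Step 3: a norm that bounds the divergences.* Shifting a reward does not change a divergence, so we drop the constant $2\Delta$. The reward densities of arm $\ell$ under $P_k$ and $P_1$ then differ by
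$$d_{\ell k}(y)=\int h_k(x)\,\varphi_\sigma(y-x-u_\ell(x))\,dx.$$
Define
$$G(y)=\exp\Big(-\frac{(|y|-3/4)_+^2}{2\sigma^2}\Big),\qquad\|d\|_G^2=\int\frac{d^2}G.$$

Under $P_k$, the variable $X+u_\ell(X)$ has density at least $1/9$ on $[-7/8,7/8]$. For $y\ge0$, integrate this density against $\varphi_\sigma(y-z)$ over $z\in[z_0,z_0+\sigma/8]$, where $z_0=\min\{y,3/4\}$. The reward density is thus at least $cG(y)$, and the case $y<0$ is symmetric. By Fact 3,
$$D_{\ell k}\le C\|d_{\ell k}\|_G^2.$$

We use two properties of $G$.

- **(G1)** If $H$ is supported in $[-5/8,5/8]$, then $|H*\varphi_\sigma|\le\|H\|_\infty G$. This is the Gaussian tail bound.
- **(G2)** If $|d|\le MG$ and $|d|\le\vartheta M$, then $\|d\|_G^2\le C\sqrt\vartheta M^2$. Indeed, $d^2/G\le\sqrt\vartheta M^2\sqrt G$ and $\int\sqrt G\le C$. Since $G\le1$, one may always take $\vartheta=1$.

*Step 4: the information in arm 1.* Here $d_{1k}=h_k*\varphi_\sigma$, so $|d_{1k}|\le G$ by (G1). Let $N=\sigma^2/(8\pi^2\epsilon^2)$, which is large. For $1\le j\le L$, Fourier inversion, (2) and $\mathbb EZ^{2j}\le(2j)^j$ give
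$$\|d_{1k}\|_\infty\le\sigma^{-1}\,\mathbb E(2\pi\epsilon Z/\sigma)^{2j}\le\sigma^{-1}(j/N)^j.$$

Choose $j=\min\{L,\lfloor N/e\rfloor\}$. If $j=L$, then $L\asymp1/\Delta$ and $e\le N/L\asymp\sigma^2/\Delta$, so $j\log(N/j)\ge c\Lambda$. Otherwise $j\log(N/j)\ge j\ge c\sigma^2/\Delta^2\ge c\Lambda$.

By (G2), $\sigma\ge\Delta$ and Step 0, there is an absolute constant $c_1>0$ such that
$$\|d_{1k}\|_G^2\le C/T_0,\qquad T_0:=e^{c_1\Lambda}\ge\Delta^{-4}.\tag{4}$$

*Step 5: the information in the other arms.* Fix $\ell\ge2$ and define
$$\mathcal Af(y)=\int f(x)\big[\varphi_\sigma(y-x-u_\ell(x))-\varphi_\sigma(y-x)\big]dx.$$
Then $d_{\ell k}=d_{1k}+\mathcal Ar_k+\mathcal Aw_k$. A change of variables and (G1) give $|\mathcal Ar_k|\le3\|r_k\|_\infty G$. By (3) and (4), the first two terms have squared norm at most $C\Delta^4$.

For the third term, the mean value theorem gives
$$|\mathcal Aw_k(y)|\le\epsilon\sup_{|z|\le5/8}|\varphi_\sigma'(y-z)|\le C\epsilon\sigma^{-2}G(y).\tag{5}$$
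To check the last inequality, put $v=|y-z|/\sigma$. Then $ve^{-v^2/2}\le Ce^{-(v-1/8)_+^2/2}\le CG(y)$.

The smooth function $x\mapsto\cos(\omega_kx)(e^{i\xi u_\ell(x)}-1)$ has period $2\pi/\omega$. Write its Fourier series as $\sum_ja_j(\xi)e^{ij\omega x}$. Then $|a_j(\xi)|\le\epsilon|\xi|$, and
$$\widehat{\mathcal Aw_k}(\xi)=e^{-\sigma^2\xi^2/2}\sum_ja_j(\xi)\,\hat W(\xi+j\omega).$$
Only indices $j\in(2K+\ell)\mathbb Z\pm(2K+k)$ occur. Hence $j=0$ occurs only if $k=\ell$, and every other index satisfies $|j|\ge m:=\max\{1,|k-\ell|\}$.

The term $j=0$ is the Fourier transform of $H*\varphi_\sigma$, where $H(z)$ is the average over one period in $x$ of
$$\cos(\omega_kx)\big[W(z-u_\ell(x))-W(z)\big].$$
This $H$ is supported in $[-3/8,3/8]$, and $|H|\le C\epsilon$. By (G1),
$$|H*\varphi_\sigma|\le C\epsilon\,\mathbf 1_{\{k=\ell\}}G.\tag{6}$$

Let $d'=\mathcal Aw_k-H*\varphi_\sigma$. By (5) and (6), $|d'|\le C\epsilon\sigma^{-2}G$. The sum $\sum_{|j|\ge m}|\hat W(\xi+j\omega)|$ is at most $C(m\omega)^{-8}$ when $|\xi|\le m\omega/2$, and at most $C$ everywhere. Fourier inversion therefore gives
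$$\|d'\|_\infty\le C\epsilon\sigma^{-2}\Big[(m\omega)^{-8}+e^{-\sigma^2m^2\omega^2/8}\Big]\le C\epsilon\sigma^{-2}(\sigma/m)^8,$$
where we used $\sigma^2\omega^2\ge64\log(e/\sigma)$. Applying (G2) with $\vartheta=(\sigma/m)^8$ cancels the powers of $\sigma$ and yields $\|d'\|_G^2\le C\epsilon^2m^{-4}$.

Collecting the terms, $D_{\ell k}\le C(\Delta^4+\Delta^2m^{-4})$. Since $K\le1/\Delta$,
$$\sum_{k\ge2}D_{\ell k}\le C\Delta^2.\tag{7}$$

*Step 6: conclusion.* By (4) and (7), Lemma 2 applies with an absolute constant $A$. Finally, $T_0\Delta^2/K\ge T_0\Delta^3\ge T_0^{1/4}=e^{c_1\Lambda/4}$, which gives the stated bound. ∎

**Proof of Theorem 5.** (a) The upper bound is Theorem 3. For the lower bound, apply Lemma 3 to Example 1 with $\eta=1/4$, and add $K-2$ copies of $g_1-1$. A pull of a copy can be simulated by a pull of arm 1 at smaller regret, so the copies do not help.

(b) We have $K\le1/\Delta$ and $T\ge\Delta^{-4}$. Hence $\log(1+T\Delta^2/K)\asymp\log(KT)\asymp\log T$. By Step 0, $\log(8K/\Delta)\le C\Lambda(\Delta)$. As $\Lambda$ is decreasing, Theorems 2(b) and 4 give matching bounds. ∎

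## Appendix E. Proof of the Bounds for a Fixed Pair (Theorem 6)

Constants in this appendix may depend on $g$, $\sigma$, and the parameters $A,\nu$ below, but not on $L$, $\Delta$ or $T$. Choose $\eta\in(0,1]$ such that $g_2-g_1$ takes the values $\pm\eta$.

**Lemma 4.** *Let $A\ge1$ and $\nu>0$. Suppose that $E_L>0$ and $E_j\le A(L/j)^\nu E_L$ for $1\le j\le L$. Then, for $\Delta\le\eta E_L/32$,*
$$\mathcal R_g(\Delta,T)\ge\frac c\Delta\log\big(1+\min\{T\Delta^2,L^{L/2}\}\big).$$

*Proof.* After swapping the arms if necessary, $E_L=E_L^{2,1}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $h$ with $|h|([-1,1])=1$ such that
$$\int g_1^j\,dh=0\quad(0\le j\le L),\qquad\int g_2\,dh=E_L.$$

Put $\alpha=\eta/16$ and $\theta=2\Delta/E_L\le\alpha$. Since $E_L\le2$, we also have $\Delta\le\alpha$. Let $P_1$ be $\alpha|h|$ plus an atom of mass $1-\alpha$. Because $\Delta+4\alpha\le(1-\alpha)\eta$, the intermediate value theorem lets us place the atom so that $\mu_2-\mu_1=-\Delta$. Then $P_2=P_1+\theta h$ is a probability measure with $\mu_2-\mu_1=\Delta$.

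We bound the divergences by the moment expansion of [13, 14]. Let $z_\ell=\int g_\ell\,dP_2$. By Jensen's inequality, the reward density of arm $\ell$ under $P_2$ is at least $e^{-2/\sigma^2}\varphi_\sigma(y-z_\ell)$. Fact 3 and the identity
$$\int\frac{\varphi_\sigma(y-a)\varphi_\sigma(y-b)}{\varphi_\sigma(y)}\,dy=e^{ab/\sigma^2}$$
give
$$D_{\ell2}\le C\theta^2\sum_{m\ge1}\frac{\big(\int(g_\ell-z_\ell)^m\,dh\big)^2}{\sigma^{2m}\,m!}.\tag{8}$$

For $\ell=1$, the integrals vanish when $m\le L$, and have modulus at most $4^m$ otherwise. The hypothesis with $j=1$ gives $1/E_L\le CL^\nu$. Thus
$$D_{12}\le C\Delta^2L^{2\nu}\frac{(16/\sigma^2)^L}{L!}\le C\Delta^2L^{-L/2}.$$

For $\ell=2$ and $m\le L$, take a polynomial $q$ of degree at most $j=\lfloor L/m\rfloor$ with $\|g_2-q\circ g_1\|_\infty\le E_j\le2$. The measure $h$ annihilates $(q\circ g_1-z_2)^m$. Since $L/j\le2m$,
$$\Big|\int(g_2-z_2)^m\,dh\Big|\le m6^mE_j\le Cm^{\nu+1}6^mE_L.$$
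The final bound also holds for $m>L$, because then $1\le Cm^\nu E_L$. Substituting in (8) gives $D_{22}\le C\theta^2E_L^2\le C\Delta^2$.

Now apply Lemma 2 with $T_0=L^{L/2}\Delta^{-2}$. ∎

**Proof of Theorem 6.** For the upper bounds, run P-UCB with $q^L_{\ell,k}$ equal to a best approximating polynomial plus $E_L$. This is a pseudo-reward, and $\gamma^L_{\ell,k^*}\ge\Delta_\ell-2E_L$. It is bounded by $6$ on the range of $g_k$, an interval of length at least $1$ inside $[-2,2]$. By Fact 2, it is bounded by $6\cdot24^L$ on $[-4,4]$. Whenever $E_L\le\Delta/4$ and $\Delta\le1$, Theorem 1 therefore gives
$$\mathcal R_g(\Delta,T)\le\frac C\Delta\min\Big\{\log(2T),\ L\log(L+1)+\log\frac1\Delta\Big\}.\tag{9}$$

If $0<\nu<\beta$, then $E_L\le L^{-\nu}$ for all large $L$. Taking $L=\lceil(4/\Delta)^{1/\nu}\rceil$ in (9) shows that the limit superior is at most $1+1/\nu$. Let $\nu\uparrow\beta$.

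For the reverse inequality, Lemma 3 handles $\beta=\infty$. Otherwise fix $\nu>\beta$. The sequence $L^\nu E_L$ is unbounded, so infinitely many $L$ satisfy $L^\nu E_L\ge j^\nu E_j$ for all $j\le L$. For these $L$, Lemma 4 applies with $A=1$ and $\Delta=\eta E_1L^{-\nu}/32$. It gives $\mathcal R_g(\Delta,\infty)\ge c\Delta^{-1-1/\nu}$. Letting $\nu\downarrow\beta$ proves the first claim.

Finally, suppose $E_L\asymp L^{-\beta}$. Then the hypothesis of Lemma 4 holds for every $L$, with $\nu=\beta$ and a fixed $A$. Use Lemma 4 with $L=\lfloor c\Delta^{-1/\beta}\rfloor$, and (9) with $L=\lceil C\Delta^{-1/\beta}\rceil$. Since $T\Delta^2\ge\sqrt T$ for $T\ge\Delta^{-4}$, the two bounds match. ∎
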